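\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\musc}{\mu_{\mathsf{sc}}}
\newcommand{\rsc}{\varrho_{\mathsf{sc}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\let\tilde\widetilde
\let\hat\widehat

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
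\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[GOE statistics with a few independent entries]{Semicircular law and GOE statistics for typical patterns with a few independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banerjee and Talukdar filled the rows of a matrix with independent random permutations of $n$ independent variables having bounded moments of all orders, and proved that the symmetrized matrix obeys the semicircular law in probability. We show that, for almost every sequence of permutation patterns and simultaneously for all standardized input vectors, the semicircular law holds if and only if the largest input is $o(\sqrt n)$ in absolute value. We then determine the local eigenvalue statistics when a typical pattern is held fixed. Suppose that the inputs repeat $N$ independent standardized variables with bounded moments of all orders, where $N\to\infty$ arbitrarily slowly. After division by the sample standard deviation, the eigenvalues are rigid, apart from a possible outlier, and have GOE statistics at a given bulk energy and at the edge. We also find the threshold for the outlier and its location.
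\end{abstract}

\keywords{Semicircle law, patterned random matrices, random permutations, quenched universality}

\maketitle

\section{Introduction}
Wigner's semicircular law \cite{Wig58} concerns a symmetric $n\times n$ matrix whose entries on and above the diagonal are i.i.d.\ with mean $0$ and variance $1$. After division by $\sqrt n$, its empirical spectral distribution (ESD) converges to the law $\musc$ with density
\[
\rsc(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}.
\]
For entries with light tails much more is known. The eigenvalues are rigid, and their local statistics are those of the Gaussian orthogonal ensemble (GOE) \cite{EYY12,LSY19}. Toeplitz and Hankel matrices, which are built from $O(n)$ independent variables, behave differently: even their limiting spectral distributions (LSD) have unbounded support \cite{BDJ06,Bos18}. Bose asked whether this is forced by the number of variables. Banerjee and Talukdar \cite{BT26} showed that it is not. They placed the same $n$ independent variables in every row, in independent random orders, and symmetrized. Assuming bounded moments of all orders, they proved that the ESD tends to $\musc$ in probability, and deduced a version for most fixed patterns.

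We strengthen their theorem in two directions. Theorem~\ref{thm:global} replaces the independence and moment assumptions by a necessary and sufficient condition, which is valid for all inputs on a single event of probability one. Theorem~\ref{thm:local} keeps their assumptions and reaches the scale of individual eigenvalues. For most fixed patterns, the normalized matrix has rigid eigenvalues, $\mathrm{Sine}_1$ statistics at a given bulk energy, and Tracy--Widom statistics below a possible outlier. Here the inputs are the only source of randomness, and the number of independent ones may tend to infinity as slowly as we like.

Other results on the global law with little randomness include those of Bose and Mukherjee \cite{BM14} on entrywise products of patterned matrices and of Soloveychik, Xiang and Tarokh \cite{SXT18} on matrices built from codes. Chatterjee \cite{Cha06} proved the semicircular law for exchangeable entries. The closest work on local statistics is that of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES23}. They proved universality of the bulk gaps of $W+xA$, where $W$ is a fixed typical Wigner matrix, $A$ is deterministic and $x$ is one regularly distributed random variable. We use their principle that such a quenched statement follows from asymptotic independence for two values of the parameter. Our matrices have dependent entries, our inputs may be discrete, and we also treat the edge.

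The main step is to show that a uniformly permuted row behaves, up to third order and modulo constant vectors, like a row of i.i.d.\ entries. This is in the spirit of \cite{Cha06} and of the comparison between switchings and Brownian motion in \cite{BHKY17}. We combine it with the self-consistent comparison method of Knowles and Yin \cite{KY17}, the smoothed counting functions of \cite{EYY12}, and the usual treatment of rank one perturbations \cite{BN11,KY13}.

\section{The model}
Let $\cS_n$ be the symmetric group on $[n]$. A \emph{pattern} is an element of $\cS_n^n$, and $\Phi=(\Phi_1,\dots,\Phi_n)$ denotes a uniformly distributed pattern. The patterns for different $n$ may be coupled in any way. For an input vector $\xi\in\bbR^n$, which may depend on $n$, the matrix of \cite{BT26} is
\[
\tilde X_n:=\frac1{\sqrt{2n}}\big(\xi_{\Phi_i(j)}+\xi_{\Phi_j(i)}\big)_{i,j\in[n]}.
\]
We separate the sample mean $\bar\xi$ and the sample variance from the rest by putting
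\[
s_n^2:=\frac1{n-1}\sum_k(\xi_k-\bar\xi)^2,\qquad x_k:=\frac{\xi_k-\bar\xi}{s_n},\qquad \theta_n:=\frac{\sqrt{2n}\,\bar\xi}{s_n}.
\]
Then $x$ belongs to the set of standardized vectors
\[
\cX_n:=\Big\{x\in\bbR^n:\ \sum_kx_k=0,\ \sum_kx_k^2=n-1\Big\}.
\]
Let $e_1,\dots,e_n$ be the standard basis, $\be:=n^{-1/2}(1,\dots,1)^T$ and $\Pi:=I-\be\be^T$. Define
\[
\sH(Y):=\frac{Y\Pi+\Pi Y^T}{\sqrt{2n}},\qquad Y(x):=(x_{\Phi_i(j)})_{i,j},\qquad H(x):=\sH(Y(x)).
\]
Since $Y(x)\Pi=Y(x)$, we have
\begin{equation}\label{eq:decomp}
\hat X_n:=\tilde X_n/s_n=H(x)+\theta_n\be\be^T.
\end{equation}
The event $s_n=0$ will always have vanishing probability. On it we take $\theta_n=0$ and any fixed $x\in\cX_n$, and define $\hat X_n$ by the right side of \eqref{eq:decomp}.

The following assumption is used only for the local results. The case $N=n$ is the setting of \cite{BT26}.

\begin{assumption}\label{ass}
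We have $N=N_n\le n$ and $N\to\infty$. The variables $\xi_1,\dots,\xi_N$ are independent of each other and of $\Phi$. They have mean $0$ and variance $1$, and $\bbE|\xi_k|^r\le M_r$ for every $r$, with $M_r$ independent of $k$ and $n$. The other inputs are given by $\xi_{k+N}=\xi_k$.
\end{assumption}

\section{Preliminaries}
For a symmetric matrix $A$ we write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for its eigenvalues, $\mu_A$ for its ESD, $m_A(z):=n^{-1}\Tr(A-z)^{-1}$, and $A^\perp$ for its compression to $\be^\perp$. Throughout, $\eta=\im z$. The Stieltjes transform $m=m(z)$ of $\musc$ satisfies $z=-m-1/m$ and $|m|\le1$. Define $\gamma_k$ by $\musc([\gamma_k,2])=(k-\frac12)/n$, and let $\hat k:=\min(k,n+1-k)$.

We denote by $(\chi_k)_{k\ge1}$ the limit in law of $(n^{2/3}(\lambda_k-2))_{k\ge1}$ for the GOE. Each $\chi_k$ has a continuous law, and that of $\chi_1$ is the Tracy--Widom law. The bulk limit of the GOE with unit intensity is the point process $\mathrm{Sine}_1$, which is determined by its correlation functions.

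An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $P\prec Q$ or $P=O_\prec(Q)$ if $|P|\le n^\varepsilon Q$ with overwhelming probability for every $\varepsilon>0$. For small $\tau>0$ let
\[
\mathbf D_\tau:=\{z:\ |\re z|\le\tau^{-1},\ n^{-1+\tau}\le\eta\le\tau^{-1}\}.
\]
Resolvents are $n^2$-Lipschitz on $\mathbf D_\tau$, so the resolvent estimates below hold simultaneously for all $z\in\mathbf D_\tau$. We use four known results.

\smallskip\noindent\textbf{(F1) Wigner matrices.} Let $W=(Z+Z^T)/\sqrt{2n}$, where $Z$ has i.i.d.\ entries with mean $0$, variance $1$ and subexponential tails uniformly in $n$. Uniformly in $z\in\mathbf D_\tau$, in deterministic unit vectors $u,v$ and in $k$,
\begin{equation}\label{eq:wigner}
u^T\big((W-z)^{-1}-m\big)v\prec\frac1{\sqrt{n\eta}},\qquad m_W-m\prec\frac1{n\eta},\qquad\lambda_k(W)-\gamma_k\prec n^{-2/3}\hat k^{-1/3}.
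\end{equation}
Moreover, $(n^{2/3}(\lambda_k(W)-2))_{k\le K}\Rightarrow(\chi_k)_{k\le K}$ for fixed $K$. See \cite[Theorem 2.12]{BEKYY14} and \cite[Theorems 2.1, 2.2, 2.4 and (2.42)]{EYY12}. Their normalization differs by a harmless factor $1+O(1/n)$.

\smallskip\noindent\textbf{(F2) From the local law to rigidity.} For any random symmetric matrix $W$, the second estimate in \eqref{eq:wigner}, for all $\tau$, and the bound $\|W\|\le2+O_\prec(n^{-2/3})$ together imply the third estimate. This is the deterministic argument in \cite[Sections 8 and 9]{BK16}.

\smallskip\noindent\textbf{(F3) Dyson Brownian motion.} Let $B$ be deterministic and symmetric, with $\|B\|\le n^C$ and $c\le\im m_B(z)\le C$ in the region
\begin{equation}\label{eq:region}
|\re z-E|\le n^{-1/8},\qquad n^{-7/8}\le\eta\le10.
\end{equation}
Let $t=n^{-3/4}/2$. Let $\zeta(z)$ be the unique solution of $\zeta=m_B(z+t\zeta)$ with $\im\zeta>0$, and put $\varrho=\pi^{-1}\im\zeta(E+\ii0)$. If $W$ is a GOE matrix, the correlation functions of the points $n\varrho(\lambda_k(B+\sqrt tW)-E)$ converge vaguely to those of $\mathrm{Sine}_1$. This is a case of \cite[Theorem 2.2]{LSY19}.

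\smallskip\noindent\textbf{(F4) Concentration.} Talagrand's convex distance inequality \cite{Tal95} holds, with an absolute constant, on products of symmetric groups \cite{McD02}. We need its usual consequence: if $f$ is convex and $K$-Lipschitz for the Hilbert--Schmidt norm, then
\[
\bbP\big[|f(Y(x))-\bbE f(Y(x))|\ge u\big]\le C\exp\big(-cu^2/(K\|x\|_\infty)^2\big).
\]

\smallskip
We also need two elementary properties of $G(z)=(A-z)^{-1}$. Let $U$ be a set of boundedly many real vectors of norm at most $1$, and put $|G|_U:=\max_{q,q'\in U}|q^TGq'|$. We have $\|Gq\|^2=\eta^{-1}\im q^TGq$, and $\eta\im q^TGq$ increases with $\eta$. Integrating the bound $|\partial_\eta\, q^TGq'|\le\|Gq\|\|Gq'\|$ therefore gives
\begin{equation}\label{eq:mono}
|G(E+\ii\eta)|_U\le\frac{\eta'}{\eta}|G(E+\ii\eta')|_U\qquad(0<\eta\le\eta').
\end{equation}
Next, let $U\subseteq U'$ and $|G|_{U'}\le K$. Let $\Delta$ be a symmetric combination of the matrices $qq'^T$, $q,q'\in U$, with coefficients $o(1/K)$. The resolvent $G'$ of $A+\Delta$ satisfies $G'=G-G\Delta G'$. Hence, for every vector $u$,
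\begin{equation}\label{eq:stable}
|G'|_{U'}\le2K,\qquad\max_{q\in U}|u^TG'q|\le2\max_{q\in U}|u^TGq|,\qquad\max_{q\in U}\|G'q\|\le2\max_{q\in U}\|Gq\|.
\end{equation}

\section{Main results}
\begin{theorem}[LSD for all inputs at once]\label{thm:global}
Almost every sequence of patterns has the following property. For every sequence $x^{(n)}\in\cX_n$,
\[
\mu_{H(x^{(n)})}\to\musc\ \text{weakly}\qquad\text{if and only if}\qquad\|x^{(n)}\|_\infty=o(\sqrt n).
\]
The same equivalence holds along every subsequence.
\end{theorem}

The inputs may thus be chosen after the pattern has been seen. By \eqref{eq:decomp} and interlacing, the theorem applies equally to $\hat X_n$.

\begin{corollary}[Random inputs]\label{cor:global}
Let $\xi_1,\xi_2,\dots$ be a sequence of random variables, possibly dependent on the patterns.
\begin{enumerate}
\item[(a)] Suppose that the sequence is stationary and ergodic with variance $1$, or that it is independent and satisfies the moment conditions in Assumption~\ref{ass}. Then $\mu_{\tilde X_n}\to\musc$ weakly almost surely.
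\item[(b)] Suppose that the sequence is i.i.d.\ and nondegenerate. Then $\mu_{\hat X_n}\to\musc$ weakly in probability if and only if $\xi_1$ is in the domain of attraction of the normal law.
\end{enumerate}
\end{corollary}

To describe the individual eigenvalues, put
\[
\iota_n:=\bbI(\theta_n>3/2),\qquad
\lambda_*(\theta):=\begin{cases}2&\text{if }\theta\le3/2,\\ \frac12\big(3\theta-\sqrt{\theta^2-2}\big)&\text{if }\theta>3/2.\end{cases}
\]

\begin{theorem}[Conditional universality]\label{thm:local}
Suppose that Assumption~\ref{ass} holds, and fix $E\in(-2,2)$. There are sets $A_n\subseteq\cS_n^n$, depending on $E$ and on the law of the inputs, with $|A_n|/(n!)^n\to1$, such that for every sequence $\phi^{(n)}\in A_n$ the following hold conditionally on $\Phi=\phi^{(n)}$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, with probability tending to one,
\[
|\lambda_k(\hat X_n)-\gamma_k|\le n^{-2/3+\varepsilon}\hat k^{-1/3}\qquad\text{for all }2\le k\le n-1,
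\]
and the Kolmogorov distance between $\mu_{\hat X_n}$ and $\musc$ is at most $n^{-1+\varepsilon}$.
\item[(ii)] The point process $\{n\rsc(E)(\lambda_k(\hat X_n)-E)\}_k$ converges in law to $\mathrm{Sine}_1$.
\item[(iii)] For every fixed $K$, the vector $\big(n^{2/3}(\lambda_{k+\iota_n}(\hat X_n)-2)\big)_{k\le K}$ converges in law to $(\chi_k)_{k\le K}$ and is asymptotically independent of $\iota_n$.
\item[(iv)] $\lambda_1(\hat X_n)-\lambda_*(\theta_n)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}[The largest eigenvalue]\label{cor:top}
Take $N=n$ in Theorem~\ref{thm:local}, and let $\theta\sim\cN(0,2)$. Conditionally on $\Phi=\phi^{(n)}\in A_n$, we have $\lambda_1(\tilde X_n)\Rightarrow\lambda_*(\theta)$. Moreover, for every $u\in\bbR$,
\[
\bbP\big[n^{2/3}(\lambda_1(\hat X_n)-2)\le u\,\big|\,\Phi=\phi^{(n)}\big]\to\bbP[\theta\le3/2]\;\bbP[\chi_1\le u].
\]
\end{corollary}

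So the matrix of \cite{BT26} has an outlier on the right with limiting probability about $0.144$. The left edge is covered by changing the sign of $\xi$. The condition $N\to\infty$ cannot be dropped: with a fixed pattern and boundedly many random signs, the matrix takes boundedly many values, and (iii) fails. The division by $s_n$ is also needed in general, since already for $N=n$ the fluctuations of $s_n$ are typically of order $n^{-1/2}$.

All proofs are given in Section~\ref{sec:proofs}.

\section{Proofs}\label{sec:proofs}
Both theorems rest on an integration by parts formula for one permuted row. We allow entries in $\bbR^d$, $d\in\{1,2\}$, because we shall put two input vectors into the same pattern. For $x_1,\dots,x_n\in\bbR^d$ with sum zero, let
\[
\kappa_2:=\frac1{n-1}\sum_kx_k^{\otimes2},\qquad\kappa_3:=\frac n{(n-1)(n-2)}\sum_kx_k^{\otimes3}.
\]
For a function on $(\bbR^d)^n$, let $\nabla_j^r$ be the tensor of $r$-th derivatives in the $j$-th argument. A dot denotes contraction of tensors.

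\begin{lemma}\label{lem:ibp}
Let $n\ge8$, $L\in\{3,4\}$, and let $y$ be a uniform permutation of $(x_1,\dots,x_n)$. Let $f$ be smooth and unchanged when the same vector is added to all its arguments. Then
\[
\sum_j\bbE[y_j\cdot\nabla_jf(y)]=\sum_{r=2}^{L-1}\frac1{(r-1)!}\sum_j\bbE[\kappa_r\cdot\nabla_j^rf(y)]+O\Big(n\,\bbE\Big[\max_{j\in S}|y_j|^L\,f^*\Big]\Big),
\]
with an absolute constant. Here $S$ is an independent uniform $8$-element subset of $[n]$. The quantity $f^*$ is the largest modulus of an $L$-th order partial derivative of $f$ in the arguments indexed by $S$, over all points obtained from $y$ by moving each of these arguments by at most $2\max_k|x_k|$.
\end{lemma}

\begin{proof}
Consider a term $\bbE[g(y_J)\partial^\alpha f(y)]$, where $\partial^\alpha$ involves only arguments in $J\subseteq[n]$ and $g$ is a homogeneous polynomial of degree $|\alpha|<L$. Choose an independent uniform injection $\pi:J\to[n]$. Extend it uniformly at random to a permutation of $J':=J\cup\pi(J)$, and by the identity outside $J'$. The vector $y^\pi:=(y_{\pi(j)})_j$ has the law of $y$, so
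\[
\bbE[g(y_J)\partial^\alpha f(y)]=\bbE[g(y^\pi_J)\partial^\alpha f(y^\pi)].
\]
Expand $\partial^\alpha f(y^\pi)$ around $y$, with a remainder containing derivatives of $f$ of order $L$. Given $y$, the vector $y^\pi_J$ is a uniform sample without replacement from $x_1,\dots,x_n$. Hence the leading term is $\bbE[g(y_J)]\,\bbE[\partial^\alpha f(y)]$. Given $\pi$, the other Taylor terms have the original form, with $J'$ in place of $J$ and with larger $|\alpha|$.

Start from $\bbE[y_j\cdot\nabla_jf]$ with $j$ uniform, and iterate. The procedure ends after at most three rounds and produces boundedly many terms with bounded coefficients. Each index set has at most $8$ elements, is independent of $y$, and has a permutation invariant law, so it can be enlarged to a copy of $S$. Therefore the left side of the lemma equals $\bbE[\mathcal Df(y)]$ up to the stated error. Here $\mathcal D$ is a differential operator with constant coefficients and terms of orders $1,\dots,L-1$. It does not depend on $f$, and it is invariant under relabelling of the arguments.

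Such an operator is a linear combination of sums $\sum\partial_{j_1}^{a_1}\cdots\partial_{j_r}^{a_r}$, where $a_1,\dots,a_r\in[d]$ are fixed coordinates and the indices $j_1,\dots,j_r$ are subject only to prescribed equalities. If some index is tied to no other, the sum annihilates $f$, because $\sum_j\nabla_jf=0$. Since $r\le3$, only the sums with $r\ge2$ and all indices equal remain. Thus
\[
\mathcal Df=\sum_{r=2}^{L-1}\sum_jc_r\cdot\nabla_j^rf
\]
for symmetric tensors $c_r$ that do not depend on $f$.

To find $c_r$, take $f=\sum_l\langle u,y_l-\bar y\rangle^r$ with $r<L$. The error term vanishes. For $r=3$ the second order part of $\mathcal Df$ is a multiple of $\sum_l\langle u,y_l-\bar y\rangle=0$. We obtain
\[
r\sum_k\langle u,x_k\rangle^r=r!\,(c_r\cdot u^{\otimes r})\sum_{j,l}(\Pi_{jl})^r.
\]
The last sum is $n-1$ for $r=2$ and $(n-1)(n-2)/n$ for $r=3$. Hence $c_r=\kappa_r/(r-1)!$.
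\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\textbf{Sufficiency.} Fix $z$ with $\eta>0$; constants may depend on $z$. Let $x\in\cX_n$ satisfy $\|x\|_\infty\le\delta\sqrt n$, and put $F(Y):=m_{\sH(Y)}(z)$. This function is unchanged when a constant is added to a row, and its third partial derivatives are $O(n^{-5/2})$. Let $\Gamma$ have i.i.d.\ standard Gaussian entries. Apply Lemma~\ref{lem:ibp} with $L=3$ to each row of $Y(x)$, and Gaussian integration by parts to $\Gamma$. As $\kappa_2=1$, the second order terms cancel, and
\[
\Big|\frac d{dt}\bbE F\big(\sqrt{1-t}\,Y(x)+\sqrt t\,\Gamma\big)\Big|\le Cn^{2}\cdot n^{-5/2}\cdot\frac1n\sum_k|x_k|^3\le C\delta.
\]
The matrix $\sH(\Gamma)$ differs from a GOE matrix by a matrix of rank at most two. Hence $|\bbE m_{H(x)}-m|\le C\delta+o(1)$.

For concentration we follow \cite{GZ00}. The real and imaginary parts of $\lambda\mapsto(\lambda-z)^{-1}$ are differences of convex Lipschitz functions. So those of $F$ are differences of convex $C/n$-Lipschitz functions, and (F4) gives
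\[
\bbP\big[|m_{H(x)}-\bbE m_{H(x)}|>\varepsilon\big]\le C\exp(-c\varepsilon^2n/\delta^2).
\]
For every pattern, $|m_{H(x)}-m_{H(x')}|\le C\|x-x'\|/\sqrt n$. The set of admissible $x$ has an $\varepsilon\sqrt n$-net with at most $(1+2/\varepsilon)^n$ points. If $\delta=\delta(\varepsilon,z)$ is small enough, a union bound gives, for large $n$,
\[
\bbP\Big[\sup_{x\in\cX_n,\ \|x\|_\infty\le\delta\sqrt n}|m_{H(x)}(z)-m(z)|>C\varepsilon\Big]\le e^{-n}.
\]
Sufficiency follows from the Borel--Cantelli lemma, applied for all rational $\varepsilon$ and $z$.

\textbf{Necessity.} We first show that, almost surely,
\begin{equation}\label{eq:second}
\sup_{x\in\cX_n}\big|n^{-1}\Tr H(x)^2-1\big|\to0.
\end{equation}
With $Y=Y(x)$, we have $n^{-1}\Tr H(x)^2=1-n^{-1}+n^{-2}\Tr Y^2$ and
\[
\Tr Y^2=\sum_iY_{ii}^2+2x^T\Big(\sum_iD_i\Big)x,\qquad D_i:=\sum_{j<i}\Pi e_{\Phi_i(j)}e_{\Phi_j(i)}^T.
\]
The number of occurrences of a given label in a given column of $(\Phi_i(j))$, or on its diagonal, is Binomial$(n,1/n)$. Almost surely, for large $n$, all these numbers are at most $\sqrt n$. In particular $\sum_iY_{ii}^2\le n^{3/2}$.

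The $D_i$ are martingale differences when the rows are revealed in order. Also, $\|D_i\|^2$ is at most the largest multiplicity among $\Phi_1(i),\dots,\Phi_{i-1}(i)$, which is predictable. Replace $D_i$ by zero if this multiplicity exceeds $\sqrt n$. By the matrix Azuma inequality \cite[Theorem 7.1]{Tro12}, the resulting sum has norm at least $u$ with probability at most $2n\exp(-u^2/(8n^{3/2}))$. Taking $u=n^{4/5}$ proves \eqref{eq:second}.

Next fix $K$. For each label $k$, the positions $\Phi_i^{-1}(k)$ are i.i.d.\ uniform. The number of columns containing $k$ at least $K$ times has mean $(1+o(1))n\,\bbP[\mathrm{Poisson}(1)\ge K]$, and changes by at most one when one position is changed. By the bounded differences inequality, almost surely for large $n$ it is at least $c_Kn$ for every $k$, where $c_K>0$.

We work on these almost sure events, for all $K$. Suppose that along a subsequence $\mu_H\to\musc$ and $\|x\|_\infty\ge c\sqrt n$, where $H=H(x)$. Choose $K$ with $c\sqrt K-1\ge3\sqrt2$. For at least $c_Kn$ columns $j$,
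\[
\|He_j\|\ge\frac{\|Ye_j\|-\|Y^Te_j\|}{\sqrt{2n}}\ge3.
\]
Jensen's inequality gives $n^{-1}\Tr(H^2-4)_+\ge n^{-1}\sum_j(\|He_j\|^2-4)_+\ge5c_K$. On the other hand, by \eqref{eq:second},
\[
\frac1n\Tr(H^2-4)_+=\frac1n\Tr H^2-\int\min(\lambda^2,4)\,d\mu_H\to0.
\]
This is a contradiction. Both parts of the proof apply along any subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
In (a), the averages of $\xi_k$ and of $\xi_k^2$ converge almost surely. Hence $s_n\to1$ and $\max_{k\le n}|\xi_k|=o(\sqrt n)$ almost surely, and Theorem~\ref{thm:global} applies.

In (b), the case of finite variance follows from (a) by scaling, so assume $\bbE\xi_1^2=\infty$. Theorem~\ref{thm:global} and the subsequence criterion show that the convergence is equivalent to $\|x\|_\infty/\sqrt n\to0$ in probability. Applying the Cauchy--Schwarz inequality to the terms with $|\xi_k|>K$ and letting $K\to\infty$, we get $\bar\xi^2=o(n^{-1}\sum_k\xi_k^2)$ almost surely. The condition therefore says that $\max_k\xi_k^2/\sum_k\xi_k^2\to0$ in probability. By O'Brien's theorem \cite{OB80}, this holds exactly when $\bbE[\xi_1^2\bbI(|\xi_1|\le u)]$ is slowly varying, which characterizes the domain of attraction of the normal law.
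\end{proof}

We now prepare the proof of Theorem~\ref{thm:local}. Until that proof, the inputs are deterministic and the pattern is random. Call a sequence $x\in\cX_n$ \emph{regular} if $\sup_nn^{-1}\sum_k|x_k|^p<\infty$ for every $p$. Then $\|x\|_\infty\le n^{o(1)}$. Let $x^1,\dots,x^d$ be regular, with $d\in\{1,2\}$, and form $\kappa_2,\kappa_3$ from the vectors $x_k=(x_k^a)_{a\le d}$. If $d=2$, assume that
\begin{equation}\label{eq:rho}
\rho:=\max\big(|\kappa_2^{12}|,|\kappa_3^{112}|,|\kappa_3^{122}|\big)\to0.
\end{equation}

We interpolate between $Y(x)$ and a matrix with i.i.d.\ entries, using jumps to preserve the third cumulants. For $d=2$, write $\frac32\kappa_3=\sum_vc_vv^{\otimes3}$, where $v$ runs over $(1,0),(0,1),(1,1),(1,-1)$. All $c_v$ are bounded, and the last two are $O(\rho)$. Let the measure $\nu$ put mass $|c_v|h^{-3}$ at $\mathrm{sign}(c_v)hv$, and an additional mass $h^{-3}$ at each of $(\pm h,0)$ and $(0,\pm h)$. For $d=1$, do the same with the single vector $v=1$ and the points $\pm h$. If the constant $h\ge1$ is large enough, then for large $n$,
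\[
\int w^{\otimes3}\,d\nu=\tfrac32\kappa_3,\qquad\kappa_2-\int w^{\otimes2}\,d\nu\ge\tfrac12I.
\]
Put $t_0:=n^{-3/4}$ and $\nu_t:=\bbI(t>t_0)\sqrt{1-t}\,\nu$. Let $Z_t$, $0\le t\le1$, be an $n\times n$ array of i.i.d.\ centered $\bbR^d$-valued processes with independent increments, started at $0$ and independent of $\Phi$. Their jump intensity is $\nu_t$ and their Brownian covariance rate is $\kappa_2-\int w^{\otimes2}d\nu_t$. Define
\[
H_t^a:=\sH\big(\sqrt{1-t}\,Y(x^a)+Z_t^a\big),\qquad H_t:=(H_t^a)_{a\le d}.
\]
Then $H_0^a=H(x^a)$, and each $Z_1^a$ satisfies the assumptions of (F1).

The derivative of $\sH(Y)$ in $Y_{ij}$ is $V_{ij}/\sqrt{2n}$, where $V_{ij}:=e_i(\Pi e_j)^T+\Pi e_je_i^T$. Let $i\in[n]$ and the $8$-element set $S\subseteq[n]$ be uniform and independent of each other and of everything else. Put
\[
b:=h+\max_k|x_k|\le n^{o(1)},\qquad U:=\{e_i\}\cup\{\Pi e_j:j\in S\}.
\]
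A \emph{neighbour} of $H_t$ is a tuple $(H_t^a+\sum_{j\in S}c_j^aV_{ij})_a$ with $|c_j^a|\le2b/\sqrt n$. For a function $F$ of $d$ symmetric matrices, let $\dn F_t$ be the largest modulus, over all neighbours, of a partial derivative of $F$ of order $1,2,3$ or $4$ in the variables $c_j^a$. We call $F$ \emph{tame} if $F$ and its derivatives up to order four are continuous and bounded by $n^C$ everywhere. For such functions, events of probability $O(n^{-D})$ for all $D$ are negligible in expectations.

\begin{lemma}\label{lem:compare}
Let $\beta(t):=1+\sqrt n\,\bbI(t<t_0)$, so that $\int_0^1\beta\le2$.
\begin{enumerate}
\item[(a)] If $F$ is tame, then $|\frac d{dt}\bbE F(H_t)|\le Cb^4\beta(t)\,\bbE\dn F_t$ for $t\in(0,1)\setminus\{t_0\}$.
\item[(b)] Let $Q$ be tame and let $\Lambda\ge n^{-2}$ be deterministic. Suppose that, uniformly in $t,i,S$,
\[
Q(H_1)\prec\Lambda,\qquad\bbE_{i,S}\dn Q_t^4\prec\Lambda^4,\qquad\dn Q_t\prec\sqrt n\,\Lambda.
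\]
Then $Q(H_t)\prec\Lambda$ uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regard $F$ as a function of the array to which $\sH$ is applied, and let $\nabla_{ij}$ be the gradient in its $(i,j)$ entry. Each such derivative carries a factor $(2n)^{-1/2}$. Apply Lemma~\ref{lem:ibp} with $L=4$ to each row, conditionally on the other rows and on $Z_t$. The derivative of the factor $\sqrt{1-t}$ then contributes
\[
-\sum_{i,j}\bbE\Big[\tfrac12\kappa_2\cdot\nabla_{ij}^2F+\tfrac14\sqrt{1-t}\,\kappa_3\cdot\nabla_{ij}^3F\Big]+O(b^4\bbE\dn F_t).
\]
By Taylor expansion of the jumps, the generator of $Z_t$ contributes
\[
\sum_{i,j}\bbE\Big[\tfrac12\kappa_2\cdot\nabla_{ij}^2F+\tfrac14\bbI(t>t_0)\sqrt{1-t}\,\kappa_3\cdot\nabla_{ij}^3F\Big]+O(\bbE\dn F_t).
\]
For $t>t_0$ the sums cancel. For $t<t_0$ the third order sum remains, and it is $O(\sqrt n\,\bbE\dn F_t)$.

(b) Fix $\varepsilon>0$ and an integer $p\ge2$, and put $\Lambda'=n^\varepsilon\Lambda$. At any neighbour, $Q$ differs from $Q(H_t)$ by at most $Cbn^{-1/2}\dn Q_t\prec\Lambda$. Apply (a) to $|Q|^{2p}$, and average over $i,S$ first. The chain rule and H\"older's inequality give
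\[
\Big|\frac d{dt}\bbE|Q(H_t)|^{2p}\Big|\le C\beta(t)\sum_{r=1}^4\Lambda'^r\,\bbE\big(|Q(H_t)|+\Lambda'\big)^{2p-r}\le C\beta(t)\big(\bbE|Q(H_t)|^{2p}+\Lambda'^{2p}\big).
\]
Gr\"onwall's inequality, started from $t=1$, yields $\bbE|Q(H_t)|^{2p}\le C\Lambda'^{2p}$. Markov's inequality finishes the proof.
\end{proof}

The next lemma is a deterministic form of the sticking of eigenvalues found in \cite{KY13}.

\begin{lemma}\label{lem:stick}
Let $A$ be symmetric, $z=\lambda_k(A^\perp)+\ii\eta$ with $\eta>0$, and $g=\be^T(A-z)^{-1}\be$. If $|\arg(-1/g)|\le\pi/4$, then $0\le\lambda_k(A)-\lambda_k(A^\perp)\le\eta$. If $|\arg(1/g)|\le\pi/4$, then $0\le\lambda_k(A^\perp)-\lambda_{k+1}(A)\le\eta$.
\end{lemma}

\begin{proof}
Write $\lambda_j\ge\lambda_j^\perp\ge\lambda_{j+1}$ for the two spectra. The function $\alpha(t)=\arg(z-t)\in(0,\pi)$ is increasing, and $-1/g=\prod_j(z-\lambda_j)/\prod_j(z-\lambda_j^\perp)$. So
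\[
\arg(-1/g)=\alpha(\lambda_n)+\sum_{j<n}\big(\alpha(\lambda_j)-\alpha(\lambda_j^\perp)\big)=\alpha(\lambda_1)-\sum_{j<n}\big(\alpha(\lambda_j^\perp)-\alpha(\lambda_{j+1})\big).
\]
All summands are nonnegative. Keeping only $j=k$, we get
\[
\arctan\frac{\lambda_k-\lambda_k^\perp}\eta\le\arg(-1/g)\le\pi-\arctan\frac{\lambda_k^\perp-\lambda_{k+1}}\eta.\qedhere
\]
\end{proof}

Because the rows of $Y(x)$ sum to zero, the direction $\be$ has its own Stieltjes transform,
\[
\hat m:=\frac1{-z-m/2}=\frac{2m}{2+m^2}.
\]
Note that $|\hat m|\le2$, that $\im\hat m\asymp\im m$ on $\mathbf D_\tau$, and that $\hat m(2)=-2/3$.

\begin{proposition}[Local law]\label{prop:law}
Fix $a$, and let $G_t=(H_t^a-z)^{-1}$. Uniformly in $t\in[0,1]$, $z\in\mathbf D_\tau$, deterministic real vectors $u,v$ of norm at most $1$, and $k\in[n]$,
\begin{align}
u^T(G_t-m\Pi-\hat m\,\be\be^T)v&\prec(n\eta)^{-1/4},\label{eq:iso}\\
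m_{H_t^a}-m&\prec(n\eta)^{-1},\label{eq:avg}\\
\lambda_k(H_t^a)-\gamma_k&\prec n^{-2/3}\hat k^{-1/3}.\label{eq:rigid}
\end{align}
\end{proposition}

\begin{proof}
We drop the superscript $a$.

\textbf{The case $t=1$.} Let $Z=Z_1$, $W=(Z+Z^T)/\sqrt{2n}$, $G_W=(W-z)^{-1}$ and $\Psi=(n\eta)^{-1/2}$. We have $H_1^\perp=W^\perp$, $\be^TH_1\be=0$ and
\[
w:=H_1\be=\tfrac12(w_1+w_2),\qquad w_1:=\Pi W\be,\qquad w_2:=\frac1{\sqrt2\,n}\sum_{i<j}(Z_{ji}-Z_{ij})(e_i-e_j).
\]
Let $R=(W^\perp-z)^{-1}$, extended by $R\be=0$, and let $g=\be^TG_W\be$. The Schur complement formula gives
\[
R=G_W-g^{-1}G_W\be\be^TG_W,\qquad Rw_1=-g^{-1}\Pi G_W\be,\qquad w_1^TRw_1=\be^TW\be-z-g^{-1}.
\]
Now use (F1), $|m|\asymp1$, $\be^TW\be\prec n^{-1/2}$ and interlacing. They show that each of
\[
u^T(R-m\Pi)v,\qquad u^TRw_1,\qquad w_1^TRw_1-m,\qquad n^{-1}\Tr R-m
\]
is $O_\prec(\Psi)$. In particular $\|R\|_\HS\prec n\Psi$ and $\|Ru\|+\|Rw_1\|\prec\eta^{-1/2}$.

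Condition on the diagonal of $Z$ and on the unordered pairs $\{Z_{ij},Z_{ji}\}$. This fixes $W$, and makes $w_2$ a linear function of independent uniform signs, with covariance
\[
\Sigma=\frac1{2n^2}\sum_{i<j}(Z_{ij}-Z_{ji})^2(e_i-e_j)(e_i-e_j)^T.
\]
The entries of $\Sigma-\Pi/n$ are $O_\prec(n^{-2})$ off the diagonal and $O_\prec(n^{-3/2})$ on it. Thus $\|\Sigma-\Pi/n\|_\HS+\|\Sigma\|\prec1/n$, and $\Tr R\Sigma=m+O_\prec(\Psi)$. The Khintchine and Hanson--Wright inequalities give
\[
|u^TRw_2|+|w_1^TRw_2|\prec\Psi,\qquad w_2^TRw_2-\Tr R\Sigma\prec\|\Sigma\|\,\|R\|_\HS\prec\Psi.
\]
Consequently $w^TRw=m/2+O_\prec(\Psi)$ and $u^TRw\prec\Psi$. So \eqref{eq:iso} follows from
\[
G_1=R+\frac{(\be-Rw)(\be-Rw)^T}{-z-w^TRw}.
\]
Since $H_1^\perp=W^\perp$, interlacing gives \eqref{eq:avg}, and \eqref{eq:rigid} for $1<k<n$. For fixed $k$, apply Lemma~\ref{lem:stick} with $\eta=n^{-3/4}$ to $W$ and to $H_1$. The values of $-1/g$ are $1+o(1)$ and $3/2+o(1)$, respectively. Hence
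\begin{equation}\label{eq:HW}
\lambda_k(H_1)-\lambda_k(W)\prec n^{-3/4}.
\end{equation}
This gives \eqref{eq:rigid} for $k=1$. Replacing $Z$ by $-Z$ gives it for $k=n$.

\textbf{Proof of \eqref{eq:iso}.} Fix $0<\delta<\tau/20$. Suppose that $u^TG_tv\prec1$ is known at height $n^\delta\eta$, uniformly in $t,u,v$ and $\re z$. This is trivial if $n^\delta\eta\ge1$. By \eqref{eq:mono} and \eqref{eq:stable}, the resolvent $G'$ of every neighbour satisfies $|G'|_{U\cup\{u,v\}}\prec n^\delta$ at height $\eta$.

Let $Q$ be the left side of \eqref{eq:iso}, and let $\omega=\max_{q\in U}|u^TG_tq|\prec n^\delta$. A derivative of $Q$ of order $r$ is a sum of boundedly many products of a factor $u^TG'q$, $q\in U$, and $r$ other entries of $G'$. By \eqref{eq:stable}, $\dn Q_t\prec n^{4\delta}\omega$. Moreover,
\[
\bbE_{i,S}\,\omega^2\le\frac9n\|G_tu\|^2\prec\frac{n^\delta}{n\eta}.
\]
Thus Lemma~\ref{lem:compare}(b) applies with $\Lambda=n^{5\delta}(n\eta)^{-1/4}\le1$, and gives $Q\prec\Lambda$. In particular $u^TG_tv\prec1$ at height $\eta$. After $O(1/\delta)$ steps we have covered $\mathbf D_\tau$. Since $\delta$ is arbitrary, \eqref{eq:iso} follows.

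\textbf{Proof of \eqref{eq:avg}.} A derivative of $\Tr G'$ of order $r$ is a sum of boundedly many products of a factor $q^TG'^2q'$ and $r-1$ entries of $G'$, with all vectors in $U$. So \eqref{eq:iso} and \eqref{eq:stable} give
\begin{equation}\label{eq:dtrace}
\dn{\Tr G}_t\prec\max_{q\in U}\|G_tq\|^2=\eta^{-1}\max_{q\in U}\im q^TG_tq\prec\eta^{-1}.
\end{equation}
Apply Lemma~\ref{lem:compare}(b) to $Q=n^{-1}\Tr G-m$ with $\Lambda=(n\eta)^{-1}$.

\textbf{Proof of \eqref{eq:rigid}.} By (F2) and symmetry, it suffices to show that $\lambda_1(H_t)\le2+O_\prec(n^{-2/3})$. Fix $0<\varepsilon<1/10$. Let $z=2+\sigma+\ii\eta$, where $n^{-2/3+\varepsilon}\le\sigma\le1$ and $\eta=n^{-2/3}$, and let $Q=\eta\im\Tr G$. By rigidity at $t=1$,
\[
Q(H_1)\prec\eta^2\sum_k\big(\sigma+(k/n)^{2/3}\big)^{-2}\le Cn\eta^2\sigma^{-1/2}\le Cn^{-\varepsilon/2}.
\]
Here $\im m\le C\sqrt\eta$, so \eqref{eq:iso} and the first bound in \eqref{eq:dtrace} give $\dn Q_t\prec n^{-1/12}$. By Lemma~\ref{lem:compare}(b), $Q(H_t)\prec n^{-\varepsilon/2}$. An eigenvalue within $\eta$ of $2+\sigma$ would force $Q\ge1/2$. Hence, with overwhelming probability, $H_t$ has no eigenvalue in $[2+n^{-2/3+\varepsilon},3]$.

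It remains to exclude eigenvalues above $3$. Join $1$ to $t$ by $n^{10}$ equal time steps. With overwhelming probability the above gap is present at all these times. The total number of jumps in a step is $O_\prec(1)$, so consecutive matrices differ in norm by $O_\prec(n^{-1/2})$. The largest eigenvalue is below the gap at time $1$, and therefore stays below it.
\end{proof}

The next proposition says that two nearly uncorrelated inputs, placed in the same pattern, give independent local statistics. This is what allows us to fix the pattern. For $E\in(-2,2)$ and real $f\in C_c^\infty(\bbR)$, put
\[
\Xi(A):=\sum_kf\big(n\rsc(E)(\lambda_k(A)-E)\big).
\]

\begin{proposition}[Two inputs in one pattern]\label{prop:two}
Let $x^1,x^2$ be regular and satisfy \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] The vectors $(n^{2/3}(\lambda_k(H(x^a))-2))_{k\le K}$, $a=1,2$, converge jointly in law to two independent copies of $(\chi_k)_{k\le K}$.
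\item[(b)] For deterministic $\theta^a$ with $|\theta^a|\le n$, the variables $\Xi(H(x^a)+\theta^a\be\be^T)$, $a=1,2$, converge jointly in law to two independent copies of $\sum_{p\in\mathrm{Sine}_1}f(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (a) at time $1$.} We first prove the statement for $H_1^a$ in place of $H(x^a)$. The marginal limits follow from \eqref{eq:HW} and (F1).

Let $\sigma=O(\rho)$ be the covariance between the Brownian parts of corresponding entries of $Z_1^1$ and $Z_1^2$. In law we can write $Z_1^a=P^a+C^a$, where $P^1$, $P^2$ and $(C^1,C^2)$ are independent. An entry of $(C^1,C^2)$ consists of the compensated jumps in the two diagonal directions and of a Gaussian vector with variances $|\sigma|$ and covariance $\sigma$.

An entry of $C^a$ thus has Gaussian variance $O(\rho)$ and jumps $\pm h$ of intensity $O(\rho)$. For an entry of $P^a$, the Gaussian variance and both jump intensities are bounded below. Hence $P^a$ is, in law, the sum of $J-1$ independent copies of $C^a$ and a further independent matrix, where $J\to\infty$.

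We now use the projection argument familiar from the maximal correlation of partial sums \cite{DKS01}. Let $T^a$ be a function of $Z_1^a$ with $|T^a|\le1$. Its centered conditional expectations given each of the $J$ copies have equal variances, and they are projections of $T^a$ on mutually orthogonal subspaces. Bessel's inequality gives $\Var\bbE[T^a\mid C^a]\le1/J$. Therefore
\[
|\Cov(T^1,T^2)|=\big|\Cov\big(\bbE[T^1\mid C^1],\bbE[T^2\mid C^2]\big)\big|\le1/J\to0.
\]

\textbf{Proof of (a) at time $0$.} Fix $u_1,\dots,u_K\in\bbR$, and put
\[
\varepsilon=\tfrac1{100},\quad\eta=n^{-2/3-4\varepsilon},\quad\ell=n^{-2/3-\varepsilon},\quad E_j=2+u_jn^{-2/3},\quad E_+=2+n^{-2/3+\varepsilon}.
\]
Consider the smoothed counting functions
\[
\cN_j(A):=\frac1\pi\int_{E_j}^{E_+}\im\Tr(A-y-\ii\eta)^{-1}\,dy.
\]
Let $A=H_t^a$. By \eqref{eq:rigid}, with overwhelming probability $\lambda_1\le E_+-\ell$, and $y-\lambda_k\ge c(k/n)^{2/3}$ for all $k>n^{2\varepsilon}$ and $y\ge E_j$. The eigenvalues with $k>n^{2\varepsilon}$ contribute $O(n^{-2/3+\varepsilon}\eta n^{4/3})=o(1)$ to $\cN_j$. For the others, the tails of the Cauchy kernel beyond distance $\ell$ cost $O(n^{2\varepsilon}\eta/\ell)=o(1)$ in total. So
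\[
\#\{k:\lambda_k\ge E_j+\ell\}-o(1)\le\cN_j\le\#\{k:\lambda_k\ge E_j-\ell\}+o(1).
\]
Choose smooth $\varphi_j:\bbR\to[0,1]$ equal to $1$ on $(-\infty,j-\frac23]$ and to $0$ on $[j-\frac13,\infty)$. The tame function $T=\prod_{j\le K}\varphi_j(\cN_j)$ satisfies, with overwhelming probability,
\begin{equation}\label{eq:sandwich}
\bbI(\lambda_j<E_j-\ell\text{ for all }j\le K)\le T\le\bbI(\lambda_j<E_j+\ell\text{ for all }j\le K).
\end{equation}

Evaluating \eqref{eq:iso} at $\lambda_k+\ii n^{-1+\tau}$ shows that the unit eigenvectors $\psi_k$ of $A$ satisfy $|q^T\psi_k|^2\prec1/n$ for $q\in U$. Hence, for $z=y+\ii\eta$ with $y\in[E_j,E_+]$,
\[
\|G_tq\|^2\prec\frac1n\sum_k|\lambda_k-z|^{-2}\prec\frac{n^{2\varepsilon}\eta^{-2}+n^{4/3}}n\le2n^{1/3+10\varepsilon}.
\]
By \eqref{eq:dtrace}, $\dn{\cN_j}_t\prec n^{-1/3+11\varepsilon}$. Let $F(H_t)=T^1(H_t^1)T^2(H_t^2)$, where $T^1,T^2$ correspond to two choices of $(u_j)$. Lemma~\ref{lem:compare}(a) gives $\bbE F(H_0)-\bbE F(H_1)\to0$. The limit law at time $1$ has a continuous distribution function, so \eqref{eq:sandwich} proves (a).

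\textbf{Proof of (b).} We begin with a derivative bound. Suppose that a random matrix $A$ and a set $U'$ of boundedly many vectors of norm at most $1$ satisfy
\begin{equation}\label{eq:bounded}
|(A-z)^{-1}|_{U'}\prec1\quad\text{for $z\in\mathbf D_\tau$ in a fixed small neighbourhood of $E$, for every $\tau$.}
\end{equation}
We claim that the derivatives of $\Xi$ at $A$ of orders $1\le r\le4$, in the directions $qq'^T+q'q^T$ with $q,q'\in U'$, are $O_\prec(1)$. Indeed, the Helffer--Sj\"ostrand formula with an almost analytic extension of order five gives
\[
\Xi(A)=\int\Theta(z)\Tr(A-z)^{-1}\,d^2z,\qquad|\Theta(z)|\le Cn(n|\eta|)^5,
\]
where $\Theta$ is supported in $|\re z-E|\le C/n$, $|\eta|\le1/n$. This formula also shows that $\Xi$ is tame. On the support, \eqref{eq:mono} gives $|(A-z)^{-1}|_{U'}\prec(n|\eta|)^{-1}$. As in \eqref{eq:dtrace}, the derivatives of the trace are then $O_\prec(|\eta|^{-1}(n|\eta|)^{-r})$. Integration proves the claim.

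Adding $\theta\be\be^T$ to $H_t^a$ changes $G_t$ by $-\theta(1+\theta\be^TG_t\be)^{-1}G_t\be\be^TG_t$. The scalar factor has modulus at most $1/\im\be^TG_t\be$, which is bounded near $E$ by \eqref{eq:iso}. So $H_t^a+\theta^a\be\be^T$ satisfies \eqref{eq:bounded} for every deterministic $U'$. By \eqref{eq:stable} and the claim, $\dn F_t\prec1$ for
\[
F(H^1,H^2)=\exp\Big(\ii\sum_au_a\,\Xi(H^a+\theta^a\be\be^T)\Big),\qquad u_1,u_2\in\bbR.
\]
Lemma~\ref{lem:compare}(a) gives $|\bbE F(H_0)-\bbE F(H_{t_0})|\le n^{1/2+o(1)}t_0\to0$. It therefore suffices to prove (b) at time $t_0$.

Up to that time the noise is Brownian, with covariance rate $\kappa_2\ge I/2$. Put $t_1=t_0/2$. Jointly for $a=1,2$, we can write in law
\[
H_{t_0}^a+\theta^a\be\be^T=B^a+\sqrt{t_1}\,\sH(\Gamma^a),
\]
where $\Gamma^1,\Gamma^2$ are standard Gaussian matrices, independent of each other and of $(B^1,B^2)$. Each $B^a$ has the law of $\sqrt{1-t_1}\,H^a_{t_1/(1-t_1)}+\theta^a\be\be^T$.

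The vector $g^a=\Gamma^a\be/\sqrt{2n}$ is independent of $B^a$ and $\sH(\Gamma^a)$, and has norm at most $1$ with overwhelming probability. Furthermore,
\[
W^a:=\sH(\Gamma^a)+g^a\be^T+\be(g^a)^T=\frac{\Gamma^a+(\Gamma^a)^T}{\sqrt{2n}}
\]
is a GOE matrix. Conditionally on $g^a$, the bound \eqref{eq:bounded} holds for $B^a+\sqrt{t_1}\,\sH(\Gamma^a)$ with $U'=\{g^a,\be\}$. By \eqref{eq:stable}, it holds on the whole segment from this matrix to $B^a+\sqrt{t_1}W^a$. By the claim, $\Xi$ changes by $O_\prec(\sqrt{t_1})$ along the segment.

Now condition on $(B^1,B^2)$. The matrices $B^a+\sqrt{t_1}W^a$ become independent. By Proposition~\ref{prop:law} and interlacing, with overwhelming probability $\|B^a\|\le2n$ and $m_{B^a}=m+o(1)$ uniformly in the region \eqref{eq:region}. So (F3) applies. For $0<\eta\le t_1$, the map $\zeta\mapsto m_{B^a}(E+\ii\eta+t_1\zeta)$ sends a small fixed closed disc around $m(E)$ into an $o(1)$-neighbourhood of $m(E)$. It has a fixed point there by Brouwer's theorem. Hence $\varrho=\rsc(E)+o(1)$ in (F3), and both conditional laws have the required limit.
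\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{The rank one term.} Fix $\delta>0$. Let $x$ be regular, let $\theta=\theta^{(n)}$ be deterministic with $|\theta-3/2|\ge\delta$, and write $H=H(x)$, $A=H+\theta\be\be^T$ and $g(z)=\be^T(H-z)^{-1}\be$. Then $A^\perp=H^\perp$ and
\[
\frac1{\be^T(A-z)^{-1}\be}=\theta+\frac1{g(z)}.
\]
For fixed $k$ and $z=\lambda_k(H^\perp)+\ii n^{-3/4}$, Proposition~\ref{prop:law} gives $1/g(z)=-3/2+o(1)$ with overwhelming probability. Applying Lemma~\ref{lem:stick} to $A$ and to $H$, we obtain, with overwhelming probability,
\begin{equation}\label{eq:shift}
|\lambda_{k+\bbI(\theta>3/2)}(A)-\lambda_k(H)|\le2n^{-3/4}.
\end{equation}

We claim that also
\begin{equation}\label{eq:outlier}
\lambda_1(A)-\lambda_*(\theta)\to0\quad\text{in probability.}
\end{equation}
For $\theta<3/2$ this follows from \eqref{eq:shift} and \eqref{eq:rigid}. Otherwise pass to a subsequence on which $\theta\to\theta_\infty\in(3/2,\infty]$.

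Suppose that $\theta_\infty$ is finite. Proposition~\ref{prop:law} implies that $g(y)\to\hat m(y)$ in probability for each real $y>2$. The function $\hat m$ increases strictly from $-2/3$ to $0$ on $(2,\infty)$. With $r=-m(y)\in(0,1)$, the equation $\hat m(y)=-1/\theta_\infty$ reads $\theta_\infty=1/r+r/2$. Its solution is
\[
r=\theta_\infty-\sqrt{\theta_\infty^2-2},\qquad y=r+1/r=\lambda_*(\theta_\infty).
\]
So $1+\theta g$ has a zero tending to $\lambda_*(\theta_\infty)$ in probability. This zero is an eigenvalue of $A$ above $\lambda_1(H)$, and by interlacing it is $\lambda_1(A)$.

If $\theta_\infty=\infty$, use $\be^TH\be=0$ and $\|H\|\le3$. Then $\lambda_1(A)\ge\theta$, and the Schur complement formula gives $\lambda_1(A)-\theta\le9/(\theta-3)$. As $\lambda_*(\theta)-\theta\to0$, this proves \eqref{eq:outlier}.

\textbf{Random inputs.} Let $\xi$ satisfy Assumption~\ref{ass}, and let $\xi'$ be a copy independent of $(\xi,\Phi)$. Each variable is repeated at most $2n/N$ times. Hence $n^{-1}\sum_kP(\xi_k,\xi_k')$ has variance $O(1/N)$ for every polynomial $P$. It follows that $\bar\xi\to0$, $s_n\to1$ and $\rho\to0$ in probability, where $\rho$ is formed from the standardizations $x,x'$. Also, for each $p$, we have $n^{-1}\sum_k|x_k|^p\le C_p$ with probability tending to one.

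A diagonal argument gives sets $\Omega_n$ with $\bbP[(\xi,\xi')\in\Omega_n]\to1$ such that, along every sequence chosen from these sets, $x$ and $x'$ are regular, \eqref{eq:rho} holds, and $|\theta_n|,|\theta_n'|\le n$. The limits proved above hold along every such sequence, so they hold uniformly on $\Omega_n$.

The variance $v_n$ of $\sqrt{2n}\,\bar\xi$ is at least $2$, and $\theta_n/\sqrt{v_n}\Rightarrow\cN(0,1)$ by Lyapunov's theorem. Thus $\limsup_n\bbP[|\theta_n-3/2|<\delta]\le\delta$. Letting $\delta\to0$, we see that under the joint law of $(\xi,\Phi)$, statement (iv) holds and \eqref{eq:shift} holds for $A=\hat X_n$ with probability tending to one. Statement (i) holds under the joint law by \eqref{eq:rigid} and interlacing. By Markov's inequality, the conditional probabilities given $\Phi$ of the corresponding exceptional events tend to zero in probability.

\textbf{Fixing the pattern.} Let $T(\xi,\Phi)$ be one of the statistics
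\[
\exp(-\Xi(\hat X_n))\quad(f\ge0),\qquad\bbI\big(n^{2/3}(\lambda_k(H(x))-2)\le u_k\text{ for all }k\le K\big),
\]
and let $c_T$ be its expectation under the corresponding GOE limit. Let $w(\xi)$ be either $1$ or $\iota_n$. By Proposition~\ref{prop:two} and bounded convergence,
\[
\bbE\Big[\bbE\big[w(T-c_T)\mid\Phi\big]^2\Big]
=\bbE\Big[w(\xi)w(\xi')\,\bbE\big[(T(\xi,\Phi)-c_T)(T(\xi',\Phi)-c_T)\mid\xi,\xi'\big]\Big]\to0.
\]
Countably many choices of $f$, $K$ and $(u_k)$ determine the limits in (ii) and, together with \eqref{eq:shift}, in (iii). Countably many exceptional events suffice for (i), (iv) and \eqref{eq:shift}. We have therefore found functions $R_{l,n}(\Phi)$, $l\ge1$, each tending to zero in probability, such that (i)--(iv) hold whenever $R_{l,n}(\phi^{(n)})\to0$ for every $l$. Put
\[
R_n:=\sum_l2^{-l}\min(1,|R_{l,n}|),\qquad A_n:=\big\{\phi:R_n(\phi)\le(\bbE R_n)^{1/2}\big\}.
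\]
Then $\bbE R_n\to0$, and Markov's inequality gives $|A_n|/(n!)^n\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
For $N=n$ we have $\theta_n\Rightarrow\cN(0,2)$ and $s_n\to1$ in probability, whatever the pattern. Since $\lambda_*$ is continuous, the first claim follows from (iv). By (iv) again, the probability that $\iota_n=1$ and $n^{2/3}(\lambda_1(\hat X_n)-2)\le u$ tends to zero. On the event $\iota_n=0$ we apply (iii).
\end{proof}

\begin{thebibliography}{BEKYY14}

\bibitem[BDJ06]{BDJ06} W. Bryc, A. Dembo and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.}, 34, 2006.

\bibitem[BEKYY14]{BEKYY14} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem[BHKY17]{BHKY17} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau. Bulk eigenvalue statistics for random regular graphs. \emph{Ann. Probab.}, 45, 2017.

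\bibitem[BK16]{BK16} F. Benaych-Georges and A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055, 2016.

\bibitem[BM14]{BM14} A. Bose and S. S. Mukherjee. Bulk behaviour of Schur--Hadamard products of symmetric random matrices. \emph{Random Matrices Theory Appl.}, 3, 2014.

\bibitem[BN11]{BN11} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.

\bibitem[Bos18]{Bos18} A. Bose. \emph{Patterned Random Matrices}. CRC Press, 2018.

\bibitem[BT26]{BT26} D. Banerjee and H. Talukdar. Semicircular law with a few independent entries in a random matrix. arXiv:2608.17648, 2026.

\bibitem[CES23]{CES23} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder. Quenched universality for deformed Wigner matrices. \emph{Probab. Theory Related Fields}, 185, 2023.

\bibitem[Cha06]{Cha06} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.

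\bibitem[DKS01]{DKS01} A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7, 2001.

\bibitem[EYY12]{EYY12} L. Erd\H{o}s, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229, 2012.

\bibitem[GZ00]{GZ00} A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.}, 5, 2000.

\bibitem[KY13]{KY13} A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem[KY17]{KY17} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, 169, 2017.

\bibitem[LSY19]{LSY19} B. Landon, P. Sosoe and H.-T. Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.}, 346, 2019.

\bibitem[McD02]{McD02} C. McDiarmid. Concentration for independent permutations. \emph{Combin. Probab. Comput.}, 11, 2002.

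\bibitem[OB80]{OB80} G. L. O'Brien. A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.}, 17, 1980.

\bibitem[SXT18]{SXT18} I. Soloveychik, Y. Xiang and V. Tarokh. Pseudo-Wigner matrices. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 81, 1995.

\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Wig58]{Wig58} E. P. Wigner. On the distribution of the roots of certain symmetric matrices. \emph{Ann. of Math.}, 67, 1958.

\end{thebibliography}

\end{document}
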